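# Dilute ensembles of teleporting walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teleporting-walker sampler of Lindsey, Weare, and Zhang reduces to independent Metropolis chains when no two walkers are close, and it follows a mean-field equation when every walker has many neighbors. We determine what it does in between. For $N$ walkers with step size $h$ on a torus of dimension $d\ge3$, we find the exact asymptotics of the autocorrelation function throughout the range $h^{-d/2}\ll N\ll h^{-d}$. They are governed by a reaction–diffusion operator whose diffusivity is half that of the Metropolis chain and whose reaction rate is set by a scattering length of the proposal. For Gaussian proposals and $d\ge5$, there is consequently a polynomially wide range of $N$ in which almost every step is an accepted teleport, yet the sampler is twice as slow as a single chain. We show that this factor of two is the worst possible. Heavier proposal tails leave the single chain asymptotically unchanged but reduce the number of walkers needed for a speedup by a power of $h$.

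## 1. Introduction

Lindsey, Weare, and Zhang [1] proposed an ensemble Markov chain Monte Carlo method in which each step clones one walker, moves the clone, and deletes a walker. The step is a *teleport* if the deleted walker is not the parent. They describe two regimes. If no two walkers are within reach of the proposal, the method performs ordinary Metropolis updates. If every walker has many neighbors, nearly all moves are accepted, and the ensemble follows a mean-field evolution whose asymptotic rate is insensitive to metastability.

These regimes are far from adjacent. With step size $h$ in dimension $d$, a walker has about $Nh^d$ neighbors, but the ensemble contains about $N^2h^d$ close pairs. The Metropolis regime therefore ends at the birthday scale $N\approx h^{-d/2}$, and the mean-field regime begins only at the square of that number. We ask whether teleportation accomplishes anything in between.

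We answer by computing the integrated autocorrelation time $\tau_N$, normalized per likelihood evaluation as in [1], to leading order and with the exact constant. For Gaussian proposals and $d\ge5$, put $N_*=h^{2-d}(\log\frac1h)^{1-d/2}$. The limits as $h\to0$ are as follows.

| Ensemble size | Teleport probability | $\tau_N/\tau_1$ |
|---|---|---|
| $N\ll h^{-d/2}$ | $0$ | $1$ |
| $h^{-d/2}\ll N\ll N_*$ | $1$ | $2$ |
| $N_*\ll N\ll h^{-d}$ | $1$ | $0$ |

Adding walkers first halves the efficiency and only later improves it. The loss occurs just as the acceptance and teleport probabilities approach one. The gain, on the other hand, begins while almost every walker is still isolated. Its onset depends on the tails of the proposal, which neither the diffusion limit of one chain nor the small-step mean-field limit can detect.

Our asymptotic results concern the stationary chain for a fixed positive target on a torus. They are not uniform in the dimension or in the barrier heights, and they do not cover the windows $N^2h^d\asymp1$ and $Nh^d\asymp1$.

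The closest analyses of the sampler send $N\to\infty$ first. Besides [1], this includes the work of Lu, Slepčev, and Wang [2], who prove exponential convergence of the small-step mean-field equation and study the related birth–death dynamics of [3]. Adding one point and then deleting one also underlies Zhu's sample adaptive MCMC [4]. We will see that the deletion rule of [1] is Liu's Metropolized Gibbs update [5]. Our factor of two is the one that separates Metropolis from Barker acceptance [6, 7].

Several ideas come from statistical mechanics. Without the constraint on the number of walkers, the dynamics resemble the reversible population model in [8] and the bosonic Fredrickson–Andersen model. For models of the latter type it is well known that a birth followed by a death acts as a hop. Hartarsky, Martinelli, and Toninelli [9] use this to estimate low-density mixing times up to constants or logarithms. Our Lemma 7(v) is a relative of the mapping of Jack, Mayer, and Sollich [10]. Hammond and Rezakhanlou [11] derived reaction rates from a scattering problem for coagulating Brownian particles at the single scale $Nh^{d-2}\asymp1$; see [12] for equilibrium fluctuations of a planar model with fragmentation. The reduction of a many-body variational problem to a scattering length [13] is familiar from the dilute Bose gas [14]. In our problem no diffusion is built in, all rates are coupled through a random normalization, and the scattering length diverges relative to the step size.

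Section 2 computes the Dirichlet form of the sampler and bounds the possible loss. Section 3 derives the dilute limit formally and then states the theorems. Section 4 treats Gaussian and Student proposals. The main proofs occupy the appendices.

## 2. Dirichlet form of the ensemble

Let $\pi$ be a positive probability density on $X$, and let $q(z\,|\,x)$ be a proposal density. Given $\mathbf x\in X^N$, choose $j$ uniformly, draw $z\sim q(\cdot\,|\,x_j)$, and put $\mathbf y=(x_1,\dots,x_N,z)$. Define
$$
k(x,z)=\frac{q(z\,|\,x)}{\pi(z)},\qquad a_i=\sum_{l\ne i}k(y_l,y_i),\qquad W=\sum_{i=1}^{N+1}a_i .
$$
The sampler selects $i\le N$ with probability proportional to $a_i$. It then replaces $x_i$ by $z$ with probability $\min\{1,(W-a_{N+1})/(W-a_i)\}$. The numerator and denominator here are the quantities $Z(\mathbf x,z)$ and $Z(\mathbf x',x_i)$ of [1]. Altogether, given $\mathbf y$, the walker $x_i$ is replaced with probability
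$$
\frac{a_i}{W-a_i\wedge a_{N+1}}. \tag{2.1}
$$
The resulting kernel $P$ is reversible with respect to $\pi^{\otimes N}$. For $N=1$ it is the Metropolis–Hastings kernel.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm in $L^2$ of $\pi$ or of its products. Throughout, $f$ is an observable with $\pi(f)=0$ and $\|f\|=1$, and $S_f=\sum_i f(x_i)$. For the stationary chain, let $\mathrm{corr}_N(n)$ be the autocorrelation of $S_f$ at lag $n$, and let
$$
\tau_N(f)=\lim_{n\to\infty}n\operatorname{Var}\Big(\frac1n\sum_{t=1}^n\frac{S_f(\mathbf x_t)}N\Big).
$$
This is the integrated autocorrelation time divided by $N$, which is the quantity tabulated in [1].

Every symmetric $F\in L^2(\pi^{\otimes N})$ has an orthogonal Hoeffding decomposition
$$
F=\sum_{I\subset\{1,\dots,N\}}u_{|I|}(x_I),
$$
where $u_n$ is symmetric and has $\pi$-mean zero in each argument. Put $\mathcal E(F)=\langle F,(\mathrm{Id}-P)F\rangle$. Since $P$ commutes with permutations and $\langle S_f,F\rangle=N\langle f,u_1\rangle$, the spectral formula for the asymptotic variance [15] gives
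$$
\tau_N(f)+\frac1N=2\sup_{F\text{ symmetric}}\frac{\langle f,u_1\rangle^2}{\mathcal E(F)}. \tag{2.2}
$$

Let $F_i$ be the value of $F$ on $\mathbf y$ with $y_i$ removed. Given $\mathbf x$, the point $z$ has density $\pi(z)a_{N+1}/N$. Hence (2.1) and exchangeability yield
$$
\mathcal E(F)=\frac1{N(N+1)}\,\mathbb E\sum_{i<l}\frac{a_ia_l}{W-a_i\wedge a_l}(F_i-F_l)^2,\qquad \mathbf y\sim\pi^{\otimes(N+1)}. \tag{2.3}
$$
We will compare this with the Dirichlet form of Barker's chain,
$$
\mathcal B(g)=\frac12\iint\bar k(x,z)\,(g(z)-g(x))^2\,\pi(dx)\pi(dz),\qquad \bar k(x,z)=\frac{k(x,z)k(z,x)}{k(x,z)+k(z,x)}.
$$
Fractions $0/0$ are read as zero. A first consequence of the comparison is that interaction can do only limited harm.

**Proposition 1.** *For every $\pi$, $q$, $N$, and $f$, we have $\tau_N(f)\le2\tau_1(f)+2$.*

See Appendix A for the proof.

## 3. Dilute limit

From now on we make the following assumptions.

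- The space is $X=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and $\pi$ is positive and Lipschitz.
- The proposal is $z=x+h\xi$, where $\xi$ has a bounded, strictly positive, radial, radially nonincreasing density $\varphi$ on $\mathbb R^d$.
- The density $\varphi$ has identity covariance and a finite fourth moment.

Put $\lambda=Nh^d$. We begin with a formal derivation, which the proofs do not use.

Measure time in sweeps of $N$ steps. When $N^2h^d\gg1$, many close pairs contribute to $W$, so $W\approx N^2$ and almost every move is accepted. Each walker then gives birth at rate one, and walker $i$ is deleted at rate $a_i/N$.

A parent near $x$ and its clone at separation $h\xi$ are thus each deleted at rate about $\varphi(\xi)/s$, where $s=\lambda\pi(x)$. If $\lambda\ll1$, one of them typically disappears within a small fraction of a sweep. The survivor is the clone with probability $\pi(z)/(\pi(x)+\pi(z))$, which is Barker's rule. The step that created this pair deleted a member of some unrelated pair. It was therefore recorded as a teleport, although it causes no lasting transfer of mass.

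A lasting transfer requires that parent and clone both survive. Their separation diffuses with generator approximately $\frac12\Delta_\xi$ and is killed at rate $2\varphi/s$. The killing probability $\psi$ solves $-\frac s4\Delta\psi=\varphi(1-\psi)$. The escape probability $\int\varphi(1-\psi)$ therefore equals
$$
r(s):=\min_{\psi\in\dot H^1(\mathbb R^d)}I_s(\psi),\qquad I_s(\psi):=\int\varphi\,(1-\psi)^2+\frac s4\int|\nabla\psi|^2 . \tag{3.1}
$$
Here $\dot H^1=\{\psi\in L^{2d/(d-2)}:\nabla\psi\in L^2\}$. Up to a dimensional constant, $\ell(s):=(r(s)/s)^{1/(d-2)}$ is the scattering length of the potential $4\varphi/s$.

This suggests that fluctuations relax according to the quadratic form
$$
\mathcal A(g)=\frac{h^2}4\int|\nabla g|^2\pi\,dx+\min_{c\in\mathbb R}\int r\big(\lambda\pi(x)\big)\,(g(x)-c)^2\,\pi(x)\,dx,\qquad g\in H^1(X). \tag{3.2}
$$

### 3.1. Autocorrelation analysis

We also write $\mathcal A$ for the self-adjoint operator that (3.2) defines on mean-zero functions in $L^2(\pi)$. By (3.1), $r(ts)\le\max(1,t)\,r(s)$, so $r(\lambda\pi(x))\asymp r(\lambda)$. The spectral gap of $\mathcal A$ is therefore of order
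$$
\omega:=h^2+r(\lambda).
$$

**Theorem 2.** *Suppose that $h\to0$, $Nh^d\to0$, and $N^2h^d\to\infty$. Then the stationary probability that a step is an accepted teleport tends to one. Moreover, uniformly in $f$,*
$$
\tau_N(f)=2\langle f,\mathcal A^{-1}f\rangle+o(1/\omega), \tag{3.3}
$$
*and for each $t>0$,*
$$
\mathrm{corr}_N\big(\lfloor tN/\omega\rfloor\big)=\langle f,e^{-t\mathcal A/\omega}f\rangle+o(1). \tag{3.4}
$$

Appendix F assembles the proof from a lower bound on $\mathcal E$ (Appendix D) and a matching trial function (Appendix E).

For fixed $f$, testing against a fixed smooth function shows that $\langle f,\mathcal A^{-1}f\rangle\asymp1/\omega$. Thus (3.3) is an asymptotic equivalence.

For comparison, the linearized mean-field dynamics of [1], written for the density $(1+g)\pi$, correspond to the form $\min_c\int(g-c)^2\,\mathcal Q\pi\,dx$, where $\mathcal Q$ is the proposal operator. The second term of (3.2) replaces the density $\mathcal Q\pi$ of all births by the density $r(\lambda\pi)\pi$ of lasting births.

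### 3.2. Below the birthday scale

Let $\mathcal Lg=-\pi^{-1}\nabla\cdot(\pi\nabla g)$. If $r(\lambda)=o(h^2)$, the Poincaré inequality gives $\mathcal A=(1+o(1))\frac{h^2}4\mathcal L$ as forms. In that case Theorem 2 says that
$$
h^2\tau_N(f)\to8\langle f,\mathcal L^{-1}f\rangle. \tag{3.5}
$$
Smaller ensembles do better.

**Theorem 3.** *Suppose that $h\to0$ and $N^2h^d\to0$. Then the stationary teleport probability tends to zero. If also $r(\lambda)=o(h^2)$, as is the case for $N=1$, then*
$$
h^2\tau_N(f)\to4\langle f,\mathcal L^{-1}f\rangle .
$$

This too is proved in Appendix F.

### 3.3. The escape probability

Put $\Phi(L)=\int_{|\xi|>L}\varphi$ and $\kappa_d=\frac14(d-2)|\mathbb S^{d-1}|$. The following bounds, proved in Appendix B, show that $r$ is determined by the tail of the proposal.

**Lemma 4.** *For all $s,L>0$,*
$$
\Big(\frac1{\Phi(L)}+\frac1{\kappa_dsL^{d-2}}\Big)^{-1}\le r(s)\le\Phi(L)+\kappa_dsL^{d-2}. \tag{3.6}
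$$
*As $s\to0$, we have $r(s)/s\to\infty$ and $r(s)=o(s^{4/(d+2)})$. Equivalently, $\ell(s)\to\infty$ and $s\,\ell(s)^{d+2}\to0$.*

## 4. Examples

### 4.1. Gaussian proposals

Let $\varphi$ be the standard Gaussian density. Taking $L=(1\pm\eta)\sqrt{2\log(1/s)}$ in (3.6), and letting $s\to0$ and then $\eta\to0$, gives
$$
r(s)\sim\kappa_d\,s\,\big(2\log\tfrac1s\big)^{d/2-1}. \tag{4.1}
$$

**Corollary 5.** *Let $\varphi$ be Gaussian, let $d\ge5$, and fix $f$. Then the limits in the table of Section 1 hold. In the range $N_*\ll N\ll h^{-d}$,*
$$
\tau_N(f)\sim\frac{2\int_Xf(x)^2\,dx}{\kappa_d\,Nh^d\,\big(2\log\frac1{Nh^d}\big)^{d/2-1}}. \tag{4.2}
$$

*Proof.* By (4.1), $r(\lambda)/h^2$ tends to zero if $N\ll N_*$ and to infinity if $N\gg N_*$. Also $h^{-d/2}\ll N_*$ because $d\ge5$. The table now follows from Theorems 2 and 3 and (3.5).

Since $\pi(f)=0$, the constant $c$ in (3.2) can be absorbed into $g$, so
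$$
r(\lambda)\langle f,\mathcal A^{-1}f\rangle=\sup_{g\in H^1}\Big\{2\int fg\pi-\frac{h^2}{4r(\lambda)}\|\nabla g\|^2-\int\frac{r(\lambda\pi)}{r(\lambda)}g^2\pi\Big\}.
$$
In the last range, $h^2/r(\lambda)\to0$ and $r(\lambda\pi)/r(\lambda)\to\pi$ uniformly. By density of $H^1$ in $L^2$, the supremum tends to $\sup_g\{2\int fg\pi-\int g^2\pi^2\}=\int f^2dx$. ∎

The middle row of the table shows that the factor two in Proposition 1 is optimal. In (4.2) the target enters only through the centering and normalization of $f$. The spectral gap of the underlying chain has thus disappeared well before the mean-field regime.

### 4.2. Student proposals

Let $\varphi(\xi)\propto(1+|\xi|^2/(\nu-2))^{-(d+\nu)/2}$ with $\nu>4$. By Theorem 3, a single chain is asymptotically as efficient as with the Gaussian proposal. Now, however, $\Phi(L)\asymp L^{-\nu}$, and (3.6) gives $r(s)\asymp s^{\nu/(d+\nu-2)}$. Hence, for fixed $f$ and in the range of Theorem 2,
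$$
\tau_N(f)\asymp\Big(h^2+(Nh^d)^{\nu/(d+\nu-2)}\Big)^{-1}.
$$
Within that range, the ensemble gains an unbounded factor exactly when $N\gg h^{-(d-2)(1-2/\nu)}$.

For example, let $d=10$ and $N\sim h^{-7}$. The Gaussian proposal gives $\tau_N/\tau_1\to2$. The Student proposal with $\nu=5$ and the same covariance gives $\tau_N/\tau_1\asymp h^{11/13}$.

## Appendix A. Dirichlet form computations

Replacing the denominator in (2.3) by $W$ defines
$$
\mathcal E_0(F)=\frac1{N(N+1)}\mathbb E\sum_{i<l}\frac{a_ia_l}W(F_i-F_l)^2=\frac1{N(N+1)}\mathbb E\min_c\sum_ia_i(F_i-c)^2 .
$$
Since $a_i\wedge a_l\le W/2$, we have $\mathcal E_0\le\mathcal E\le2\mathcal E_0$. For every $c$,
$$
\sum_ia_i(F_i-c)^2=\sum_{i<l}\big[k(y_l,y_i)(F_i-c)^2+k(y_i,y_l)(F_l-c)^2\big]\ge\sum_{i<l}\bar k(y_i,y_l)(F_i-F_l)^2 .
$$
By exchangeability and orthogonality,
$$
\mathcal E_0(F)\ge\frac12\mathbb E\big[\bar k(y_1,y_2)(F_1-F_2)^2\big]=\sum_{n=1}^N\binom{N-1}{n-1}\mathcal B(u_n). \tag{A.1}
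$$
Here $\mathcal B(u_n)$ means $\mathcal B$ applied in one argument, with the others integrated against $\pi$.

*Proof of Proposition 1.* The Metropolis form $\mathcal M$ has weight $k(x,z)\wedge k(z,x)\le2\bar k(x,z)$. Hence $\mathcal E(F)\ge\mathcal B(u_1)\ge\frac12\mathcal M(u_1)$. Apply (2.2) for $N$ walkers and for one walker. ∎

We record two more consequences of (2.3). Let $m(dx,dz)=\pi(x)q(z\,|\,x)\,dx\,dz$. Under $\mathbb E_1$, the configuration $\mathbf y$ consists of a pair $(x,z)\sim m$ and independent points $\mathbf w=(w_l)$ with law $\pi$. Under $\mathbb E_2$, it consists of two independent pairs $(x,z),(x',z')\sim m$ and independent points $\mathbf w$ with law $\pi$. In both cases there are $N+1$ points in all, and $a_z$ denotes the weight of $z$.

First, let $H$ be any symmetric function of $N+1$ points, and put $T=H(x,z,\mathbf w)-F(x,\mathbf w)$. Then
$$
\mathcal E_0(F)\le\mathbb E_1T^2,\qquad \mathcal E(F)\le\mathbb E_1\big[(1+4a_z/W)\,T^2\big]. \tag{A.2}
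$$
The first bound is the choice $c=H$. For the second, use
$$
\frac1{W-a_i\wedge a_l}\le\frac1W+\frac{2(a_i\wedge a_l)}{W^2},\qquad (F_i-F_l)^2\le2(F_i-H)^2+2(F_l-H)^2 .
$$
These show that the sum in (2.3) exceeds the sum defining $\mathcal E_0$ by at most $4\sum_ia_i^2(F_i-H)^2/W$.

Second, expand $a_ia_l$ in the definition of $\mathcal E_0$ and keep only the terms with four distinct indices. For $N\ge3$ this gives
$$
\mathcal E_0(F)\ge\frac{(N-1)(N-2)}2\,\mathbb E_2\frac{D^2}W,\qquad D:=F(x,z,x',\mathbf w)-F(x,x',z',\mathbf w). \tag{A.3}
$$

## Appendix B. Scattering computations

The functional $I_s$ is continuous, coercive, and strictly convex on $\dot H^1$. Its unique minimizer $\psi$ is radial, and it takes values in $[0,1]$ by truncation. It is superharmonic by the Euler–Lagrange equation, and hence radially nonincreasing. We identify radial functions with their profiles.

*Proof of Lemma 4.* Among functions in $\dot H^1$ that are at least one on $\{|\xi|\le L\}$, the quantity $\frac14\int|\nabla\psi|^2$ has minimum $\kappa_dL^{d-2}$. It is attained at $\psi^L=\min\{1,(L/|\xi|)^{d-2}\}$. Testing $I_s$ with $\psi^L$ gives the upper bound in (3.6).

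If $t=\psi(L)$ is the value of the minimizer at radius $L$, monotonicity gives
$$
r(s)\ge(1-t)^2\Phi(L)+t^2\kappa_dsL^{d-2}. \tag{B.1}
$$
Minimizing over $t$ gives the lower bound.

Since $\Phi(L)>0$, we get $\liminf_{s\to0}r(s)/s\ge\kappa_dL^{d-2}$ for every $L$. Finally, $\Phi(L)=o(L^{-4})$. The choice $L=\eta s^{-1/(d+2)}$ therefore gives $r(s)\le(o(1)+\kappa_d\eta^{d-2})s^{4/(d+2)}$ for every $\eta>0$. ∎

**Lemma 6.**

*(i) For each $\varepsilon>0$ there is $M$ with the following property. For every $s$, some radial nonincreasing $\psi\in H^1$, with values in $[0,1]$ and support in $\{|\xi|\le M\ell(s)\}$, satisfies $I_s(\psi)\le(1+\varepsilon)r(s)$.*

*(ii) Fix $R>0$, and define $r_R$ by (3.1) with $\varphi_R(\xi)=\varphi(|\xi|+R)$ in place of $\varphi$. Then $r_R(s)\sim r(s)$ as $s\to0$.*

*Proof.* (i) Let $\psi$ be the minimizer and $t=\psi(M\ell(s))$. By (B.1), $t^2\le\kappa_d^{-1}M^{2-d}$. The function $(\psi-t)_+/(1-t)$ has the required support, and its energy is at most $(1-t)^{-2}r(s)$.

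(ii) Clearly $r_R\le r$. Fix $\eta>0$ and put $L=R/\eta$, so that $\varphi((1+\eta)\xi)\le\varphi_R(\xi)$ for $|\xi|\ge L$. Take the maximum of $\psi^L$ and the minimizer for $r_R(s)$, dilate it by $1+\eta$, and insert it in $I_s$. This gives
$$
r(s)\le(1+\eta)^d\big(r_R(s)+\kappa_dsL^{d-2}\big).
$$
Since $s=o(r(s))$ and $\eta$ is arbitrary, the claim follows. ∎

## Appendix C. Auxiliary estimates

From here on, $\varepsilon\in(0,\frac12)$ is fixed. Constants $C$ depend only on $d,\pi,\varphi$, and constants $C_\varepsilon$ may also depend on $\varepsilon$. All $o(\cdot)$ terms are taken at fixed $\varepsilon$ and are uniform in the functions involved.

Monotonicity and the moment condition give $\varphi(\xi)\le C(1+|\xi|)^{-d-4}$. Consequently
$$
k\le Ch^{-d},\qquad\int k(x,z)\,\pi(dz)=1,\qquad\int k(x,z)\,\pi(dx)\le C. \tag{C.1}
$$
Let $\varrho$ be a smooth radial probability density supported in the unit ball. Put
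$$
R=1/\varepsilon,\qquad\tilde U(x)=\int\varrho(\eta)\,U(x+Rh\eta)\,d\eta,\qquad D_\xi U=U(\cdot+h\xi)-U .
$$

**Lemma 7.** *Let $U\in L^2(\pi)$ and $h\le\varepsilon^2$.*

*(i) We have $\|D_\xi U\|^2\le C(1+|\xi|^2)\mathcal B(U)$.*

*(ii) If $\pi(U)=0$, then $h^2\|U\|^2+h^d\sup_x\big|\int q(z\,|\,x)U(z)\,dz\big|^2\le C\mathcal B(U)$.*

*(iii) If $U\in H^1$, then $\mathcal B(U)\le\frac14\int(U(z)-U(x))^2dm\le(1+Ch)\frac{h^2}4\|\nabla U\|^2$.*

*(iv) We have*
$$
\|U-\tilde U\|^2\le C\varepsilon^{-2}\mathcal B(U),\qquad h^4\|\nabla^2\tilde U\|^2\le C\varepsilon^2\mathcal B(U),\qquad\frac{h^2}4\|\nabla\tilde U\|^2\le(1+C\varepsilon)\mathcal B(U).
$$

*(v) There is a function $\Gamma_U(x,z)$ with $\int\Gamma_U^2\,dm\le Ch^2\mathcal B(U)$ such that, for every symmetric $S\in L^2(m)$,*
$$
\int\big(U(z)+S(x,z)\big)^2dm=\mathcal B(U)+\int\Big(\frac{U(x)+U(z)}2+S+\Gamma_U\Big)^2dm .
$$

*Proof.* Since $q$ is symmetric and $1-\hat\varphi(p)\asymp\min(1,|p|^2)$,
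$$
\mathcal B(U)=\frac12\iint\frac{\pi(x)\pi(x+h\xi)}{\pi(x)+\pi(x+h\xi)}\,\varphi(\xi)\,(D_\xi U)^2\,d\xi\,dx\asymp\sum_p\min(1,h^2|p|^2)\,|\hat U(p)|^2, \tag{C.2}
$$
where $p$ runs over the dual lattice. This proves (i) and the bound on $\|U\|$ in (ii). The rest of (ii) follows from Cauchy–Schwarz, the bound $|\hat U(0)|\le C\|U\|$, and
$$
\sum_{p\ne0}\frac{|\hat\varphi(hp)|^2}{\min(1,h^2|p|^2)}\le\sum_{0<|p|\le1/h}\frac1{h^2|p|^2}+\int q(z\,|\,0)^2dz\le Ch^{-d}.
$$
The last inequality uses $d\ge3$.

The first inequality in (iii) compares harmonic and arithmetic means. For the second, use $(D_\xi U(x))^2\le h^2\int_0^1(\xi\cdot\nabla U(x+th\xi))^2dt$ and $\pi(x)\le\pi(x+th\xi)+Ch|\xi|$.

The first two bounds in (iv) follow from (C.2), because $|1-\hat\varrho(p)|\le C\min(1,|p|)$ and $|\hat\varrho(p)|\le C(1+|p|)^{-2}$. By Taylor's formula and the fourth moment,
$$
\int\varphi(\xi)\,\|D_\xi\tilde U-h\xi\cdot\nabla\tilde U\|^2d\xi\le C\varepsilon^2\mathcal B(U).
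$$
By Jensen's inequality, $\frac14\|D_\xi\tilde U\|^2\le\frac14\int\tilde\pi\,(D_\xi U)^2dx$. The weight $\tilde\pi/4$ differs from the weight in (C.2) by at most $Ch(R+|\xi|)$. By (i), it follows that $\frac14\int\varphi\|D_\xi\tilde U\|^2d\xi\le(1+CRh)\mathcal B(U)$. Since $\varphi$ has identity covariance, the third bound follows.

For (v), symmetrize in $(x,z)$ and complete the square. This gives the identity with
$$
\Gamma_U=\frac{\pi(x)-\pi(z)}{2(\pi(x)+\pi(z))}\,(U(z)-U(x)).
$$
The bound on $\Gamma_U$ follows from (i) and the fourth moment. ∎

The next lemma controls the random normalization.

**Lemma 8.** *Suppose that $h\to0$ and $N^2h^d\to\infty$. Let $\mathbf y$ consist of at most four fixed points together with independent points $w_l\sim\pi$. Let $J=j_0+\sum_lj_1(w_l)$, with $j_0\in\mathbb R$ and $j_1\in L^2(\pi)$. Then, uniformly in $J$ and in the fixed points,*
$$
\mathbb E[WJ^2]\le(1+o(1))N^2\,\mathbb EJ^2,\qquad\mathbb E\big[(a_y/W)J^2\big]=o(\mathbb EJ^2)\quad\text{for each fixed point }y.
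$$

*Proof.* We may assume that $\pi(j_1)=0$ and $\mathbb EJ^2=1$, so that $\|j_1\|^2\le C/N$. Split $W$ into three kinds of terms and use (C.1).

- Terms joining two fixed points contribute at most $Ch^{-d}$ to $\mathbb E[WJ^2]$.
- For a term joining a fixed point to $w_l$, use $J^2\le2(J-j_1(w_l))^2+2j_1(w_l)^2$. These terms contribute at most $C(N+h^{-d})$ in total.
- For the remaining terms, separate $j_1(w_1)$ and $j_1(w_2)$ from $J$. Minkowski's inequality gives $\mathbb E[k(w_1,w_2)J^2]^{1/2}\le1+CN^{-1/2}$.

This proves the first claim. It also shows that $\mathbb E[a_yJ^2]=o(N^2)$.

Now $a_y/W\le8a_y/N^2+\mathbf 1_G$, where $G=\{W<N^2/8\}$. Split the $w_l$ into two halves, and write $J=j_0+J'+J''$ accordingly. Let $W'$ and $W''$ be the sums of $k$ within the two halves. Each has mean $(1+o(1))N^2/4$ and variance at most $C(N^3+N^2h^{-d})=o(N^4)$.

Hence $G\subset\{W''<N^2/8\}$, an event that has probability $o(1)$ and is independent of $J'$. It follows that $\mathbb E[\mathbf 1_G(j_0^2+J'^2)]=o(1)$. The same argument with $W'$ handles $J''$. ∎

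## Appendix D. Lower bound on the Dirichlet form

**Proposition 9.** *Under the hypotheses of Theorem 2, eventually every symmetric $F$ satisfies, with $g=u_1$,*
$$
\mathcal A(\tilde g)\le(1+C\varepsilon)\mathcal E(F),\qquad\|g-\tilde g\|^2\le C\varepsilon^{-2}\mathcal E(F).
$$

*Proof.* The second bound follows from (A.1) and Lemma 7(iv). We prove the first in four steps.

*Step 1: removing the normalization.* In (A.3), fix the two pairs. Let $J$ be the orthogonal projection of $D$ onto functions of $\mathbf w$ of the form $j_0+\sum_lj_1(w_l)$. Then
$$
\mathbb E_2J^2=\mathbb E_2[DJ]\le\mathbb E_2[D^2/W]^{1/2}\,\mathbb E_2[WJ^2]^{1/2}.
$$
By Lemma 8 and (A.3), $\frac12\mathbb E_2J^2\le(1+o(1))\mathcal E(F)$.

Let $\bar J(x,z,\mathbf w)$ be the average of $J$ over $(x',z')$. The function $J$ changes sign when the two pairs are exchanged. For fixed $\mathbf w$ it therefore has mean zero, and its projections $\bar J(x,z,\mathbf w)$ and $-\bar J(x',z',\mathbf w)$ are orthogonal. Hence
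$$
\mathbb E_2\bar J^2\le\tfrac12\mathbb E_2J^2\le(1+o(1))\mathcal E(F). \tag{D.1}
$$

*Step 2: reduction to two walkers.* For $n=0,1,2$, define
$$
e_n(w_1,\dots,w_n)=\int\big[u_{n+1}(z',w_1,\dots,w_n)+u_{n+2}(x',z',w_1,\dots,w_n)\big]\,m(dx',dz').
$$
Insert the Hoeffding decomposition into $D$. Terms containing neither $z$ nor $z'$ cancel. Terms containing $x'$ but not $z'$ average to zero, because $x'\sim\pi$. What remains is $\bar J=\bar\jmath_0+\sum_{l=1}^{N-3}\bar\jmath_1(w_l)$, where
$$
\bar\jmath_0=g(z)+u_2(x,z)-e_0-e_1(x),\qquad\bar\jmath_1(w)=u_2(z,w)+u_3(x,z,w)-e_1(w)-e_2(x,w).
$$
Since $\bar\jmath_1$ has mean zero in $w$, we have $\mathbb E_2\bar J^2=\mathbb E_2\bar\jmath_0^2+(N-3)\mathbb E_2\bar\jmath_1^2$.

To bound $e_n$, subtract $u_{n+1}(x',\dots)$, which integrates to zero, from its first term and use Lemma 7(i). For its second term, use Lemma 7(ii) in the variable $z'$. This gives
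$$
\|e_n\|^2\le C\mathcal B(u_{n+1})+Ch^{-d}\mathcal B(u_{n+2}).
$$
By (A.1),
$$
\|e_1\|^2+N\|e_2\|^2\le C\Big(\frac1N+\frac1{N^2h^d}\Big)\mathcal E(F)=o(\mathcal E(F)).
$$
We may therefore delete $e_1(x)$ from $\bar\jmath_0$ and $e_2(x,w)$ from $\bar\jmath_1$ while preserving the final bound in (D.1).

Apply Lemma 7(v) to $\bar\jmath_0$ with $S=u_2-e_0$. For each $w$, apply it also to $\bar\jmath_1$ with $S=u_3(\cdot,\cdot,w)-e_1(w)$, and keep only the first term of the identity. We obtain
$$
\mathcal B(g)+\iint\varphi(\xi)\,Y_x(\xi)^2\,d\xi\,\pi(dx)+N\int\mathcal B(U_x)\,\pi(dx)\le(1+o(1))\mathcal E(F), \tag{D.2}
$$
where
$$
U_x=u_2(x,\cdot),\qquad Y_x(\xi)=\frac{g(x)+g(x+h\xi)}2-e_0+U_x(x+h\xi).
$$

*Step 3: smoothing.* For $|\eta|\le1$ we have $\varphi_R(\xi-R\eta)\le\varphi(\xi)$. By Jensen's inequality, $\int\varphi Y_x^2$ is thus at least the $\varphi_R$-integral of the square of $\int\varrho(\eta)Y_x(\xi+R\eta)\,d\eta$. Passing to the even part in $\xi$ can only decrease this integral. That even part is
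$$
b(x)+V_x(h\xi)+\tfrac14\big[\tilde g(x+h\xi)+\tilde g(x-h\xi)-2\tilde g(x)\big],
$$
where
$$
b=\frac{g+\tilde g}2-e_0,\qquad V_x(\zeta)=\frac{\tilde U_x(x+\zeta)+\tilde U_x(x-\zeta)}2 .
$$
By Lemma 7(iv), the bracket has squared $L^2(\pi\otimes\varphi)$ norm at most $C\varepsilon^2\mathcal B(g)$. Therefore (D.2) implies
$$
\frac{h^2}4\|\nabla\tilde g\|^2+\int\Big[\int\varphi_R(\xi)\big(b(x)+V_x(h\xi)\big)^2d\xi+N\mathcal B(U_x)\Big]\pi(dx)\le(1+C\varepsilon)\mathcal E(F). \tag{D.3}
$$

*Step 4: localization.* Choose a Lipschitz function $\theta$ with values in $[0,1]$, equal to one near the origin, supported in $\{|\zeta|\le\varepsilon\}$, and satisfying $\|\nabla\theta\|_{L^d}\le\varepsilon$. A logarithmic cutoff has these properties.

Since $\pi(U_x)=0$, the Hölder and Sobolev inequalities and Lemma 7(ii),(iv) give
$$
\|V_x\nabla\theta\|_{L^2}\le C\varepsilon\|\tilde U_x\|_{H^1}\le C\varepsilon h^{-1}\mathcal B(U_x)^{1/2}.
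$$
Since $\pi$ is Lipschitz and positive, we also have $\pi(x)\int\theta^2|\nabla V_x|^2\le(1+C\varepsilon)\|\nabla\tilde U_x\|^2$.

Regard $\Psi_x(\xi)=(\theta V_x)(h\xi)$ as a compactly supported function on $\mathbb R^d$. The last two bounds and Lemma 7(iv) show that
$$
\frac{\lambda\pi(x)}4\int|\nabla\Psi_x|^2=\frac{Nh^2}4\,\pi(x)\int|\nabla(\theta V_x)|^2\le(1+C\varepsilon)N\mathcal B(U_x).
$$
Moreover, $(b+\theta V_x)^2\le(b+V_x)^2+(1-\theta)b^2$, and $\int\varphi(\xi)(1-\theta(h\xi))\,d\xi\le C_\varepsilon h^4$. By the definition of $r_R$ and homogeneity, the bracket in (D.3), multiplied by $1+C\varepsilon$, is at least
$$
\big(r_R(\lambda\pi(x))-C_\varepsilon h^4\big)\,b(x)^2 .
$$

If $r(\lambda)\ge h^3$, Lemma 6(ii) shows that this equals $(1-o(1))\,r(\lambda\pi(x))\,b(x)^2$. After integrating, we may replace $b$ by $\tilde g-e_0$, because $r(\lambda)\|g-\tilde g\|^2=o(\mathcal E(F))$. This proves the claim in this case.

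If $r(\lambda)<h^3$, the Poincaré inequality gives $\mathcal A(\tilde g)\le(1+Ch)\frac{h^2}4\|\nabla\tilde g\|^2$, and (D.3) already suffices. ∎

## Appendix E. Trial function

**Proposition 10.** *Suppose that $h\to0$ and $\lambda\to0$. Eventually, for every smooth $g$ there is a symmetric $F$ such that*
$$
\mathcal E_0(F)\le(1+C\varepsilon)\mathcal A(g),\qquad N^{-1}\operatorname{Var}(F-S_g)=o(\mathcal A(g)/\omega).
$$
*If also $N^2h^d\to\infty$, the first bound holds with $\mathcal E$ in place of $\mathcal E_0$.*

*Proof.* Write $r=r(\lambda)$ and $\ell=\ell(\lambda)$. Add a constant to $g$ so that the minimum in (3.2) is attained at $c=0$. Since $r(\lambda\pi)\asymp r$, we then have $\|g\|^2\le C\operatorname{Var}_\pi g$, and so
$$
\omega\|g\|^2+h^2\|\nabla g\|^2\le C\mathcal A(g). \tag{E.1}
$$

*Step 1: construction.* Choose a finite smooth partition of unity $(\chi_\alpha)$ and numbers $\pi_\alpha$ such that $\pi_\alpha\le\pi\le(1+\varepsilon)\pi_\alpha$ on the support of $\chi_\alpha$. Let $\psi_\alpha$ be given by Lemma 6(i) at $s=\lambda\pi_\alpha$, and put $\psi_x=\sum_\alpha\chi_\alpha(x)\psi_\alpha$. By convexity,
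$$
I_{\lambda\pi(x)}(\psi_x)\le(1+\varepsilon)^2\,r(\lambda\pi(x)). \tag{E.2}
$$
All these functions vanish beyond radius $\delta/h$, where $\delta=C_\varepsilon h\ell$. By Lemma 4, the number $\mu=N\delta^d$ satisfies
$$
\mu\to0,\qquad\mu^2=o(r),\qquad r\delta^2\le C_\varepsilon\mu h^2 . \tag{E.3}
$$
In particular $\delta\to0$.

With $|x-z|$ denoting distance on the torus, define
$$
v_2(x,z)=-\tfrac12\big[g(x)\psi_x+g(z)\psi_z\big]\big(|x-z|/h\big).
$$
Define a symmetric function $v_3$, almost everywhere, by
$$
v_3(x,z,w)=-\tfrac12\big[v_2(x,w)+v_2(z,w)\big]\quad\text{when $xz$ is the shortest side of the triangle }xzw.
$$
Both functions are bounded by the sum of $|g|$ over their arguments. Both vanish unless their arguments have diameter at most $2\delta$.

Let $F$, on $N$ points, and $H$, on $N+1$ points, be the sum of $g$ over points, $v_2$ over pairs, and $v_3$ over triples. In (A.2) we then have $T=J+T'$, where
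$$
J=t_0+\sum_lt_1(w_l),\qquad T'=\sum_{l<l'}v_3(z,w_l,w_{l'}),
$$
$$
t_0=g(z)+v_2(x,z),\qquad t_1(w)=v_2(z,w)+v_3(x,z,w).
$$

*Step 2: higher-order terms.* Let $K$ be the number of $w_l$ within $2\delta$ of $z$. Given $z$, it is binomial with mean at most $C\mu$. Its second moment therefore stays bounded when two of the $w_l$ are also fixed. By Cauchy–Schwarz, (E.1), and (E.3),
$$
\mathbb E_1T'^2\le\mathbb E_1\Big[K^2\sum_{l<l'}v_3(z,w_l,w_{l'})^2\Big]\le C\mu^2\|g\|^2=o(\mathcal A(g)). \tag{E.4}
$$
The same argument shows that the terms of $F-S_g$ involving $x_1$ have a sum with second moment at most $C\mu\|g\|^2$. The Efron–Stein inequality [16] states that $\operatorname{Var}G\le\sum_i\mathbb E(G-G^{(i)})^2$ whenever $G^{(i)}$ does not depend on $x_i$. It gives $\operatorname{Var}(F-S_g)\le CN\mu\|g\|^2$, which is the variance claim.

Since $t_1$ is supported within $2\delta$ of $z$, we have $(N\pi(t_1))^2\le C\mu N\pi(t_1^2)$. Consequently
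$$
\mathbb E_1J^2\le(1+o(1))\Big[\int t_0^2\,dm+N\iint t_1^2\,d\pi\,dm\Big]. \tag{E.5}
$$

*Step 3: the term $t_0$.* Apply Lemma 7(v) and (iii), noting that
$$
\frac{g(x)+g(z)}2+v_2(x,z)=\tfrac12\big[g(x)(1-\psi_x)+g(z)(1-\psi_z)\big]\big(|x-z|/h\big).
$$
We have $|x-z|\le h|\xi|$, and $\psi_x$ is nonincreasing. The $m$-integral of the square of this expression is therefore at most
$$
\iint\big(\pi(x)+Ch|\xi|\big)\,g(x)^2\,\varphi(\xi)\,(1-\psi_x(\xi))^2\,d\xi\,dx .
$$
Hölder's inequality, the fourth moment, and (E.2) give $\int|\xi|\varphi(1-\psi_x)^2\le Cr^{3/4}$. Since $hr^{3/4}\le r^{1/4}\omega$,
$$
\int t_0^2\,dm\le\frac{h^2}4\|\nabla g\|^2+\int g(x)^2\Big[\int\varphi\,(1-\psi_x)^2\Big]\pi(dx)+o(\mathcal A(g)). \tag{E.6}
$$

*Step 4: the term $t_1$.* Suppose first that $xz$ is not the shortest side and that $t_1(w)\ne0$. Then $w$ lies within $\min(h|\xi|,2\delta)$ of $x$ or of $z$, and $|t_1|\le2(|g(x)|+|g(z)|+|g(w)|)$. Integrate first over translations of the triangle. The contribution of this region to (E.5) is at most
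$$
CN\|g\|^2\int\varphi(\xi)\min(h|\xi|,2\delta)^d\,d\xi\le CNh^3\delta^{d-3}\|g\|^2\le C_\varepsilon\frac r\ell\|g\|^2=o(\mathcal A(g)).
$$

If $xz$ is the shortest side, then $t_1(w)=\frac12[v_2(z,w)-v_2(x,w)]$. By Lemma 7(iii), this region contributes at most $(1+Ch)\frac N4\|h\nabla_yv_2(y,w)\|^2$. Put $g_\alpha=g\chi_\alpha$, and evaluate each $\psi$ at $(y-w)/h$. Then
$$
-h\nabla_yv_2(y,w)=g(w)\nabla\psi_w+\frac12\sum_\alpha\big(g_\alpha(y)-g_\alpha(w)\big)\nabla\psi_\alpha+\frac h2\sum_\alpha\psi_\alpha\nabla g_\alpha(y).
$$
After multiplication by $N$, the squared norms of the two sums are at most $C_\varepsilon r\delta^2\|g\|_{H^1}^2$ and $C_\varepsilon\mu h^2\|g\|_{H^1}^2$. Both are $o(\mathcal A(g))$ by (E.1) and (E.3). In the first term, $\pi(y)\le(1+C\delta)\pi(w)$. Therefore
$$
N\iint t_1^2\,d\pi\,dm\le\int g(w)^2\Big[\frac{\lambda\pi(w)}4\int|\nabla\psi_w|^2\Big]\pi(dw)+o(\mathcal A(g)). \tag{E.7}
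$$

Combining (E.2) with (E.4)–(E.7) gives $\mathbb E_1T^2\le(1+C\varepsilon)\mathcal A(g)$. If $N^2h^d\to\infty$, then Lemma 8 and (E.4) also give $\mathbb E_1[(a_z/W)T^2]=o(\mathcal A(g))$. Both energy bounds now follow from (A.2). ∎

## Appendix F. Autocorrelation proofs

*Proof of Theorem 2.* By (2.1), the conditional probability of an accepted teleport is at least $1-(a_j+a_{N+1})/W$. Its expectation tends to one by Lemma 8 with $J=1$.

Fix $\beta\ge0$, and put
$$
\mathcal E^\beta(F)=\mathcal E(F)+\frac{\beta\omega}N\operatorname{Var}F,\qquad\mathcal A^\beta(g)=\mathcal A(g)+\beta\omega\operatorname{Var}_\pi g .
$$
Define
$$
G_N=\sup_F\frac{\langle f,u_1\rangle^2}{\mathcal E^\beta(F)}=\frac1N\big\langle S_f,\big(N(\mathrm{Id}-P)+\beta\omega\big)^{-1}S_f\big\rangle,
$$
$$
G=\sup_{g\text{ smooth}}\frac{\langle f,g\rangle^2}{\mathcal A^\beta(g)}=\langle f,(\mathcal A+\beta\omega)^{-1}f\rangle\le\frac C\omega .
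$$

Given $F$, use Proposition 9 together with $\operatorname{Var}F\ge N\|u_1\|^2$ and $\omega\to0$. This yields
$$
\mathcal A^\beta(\tilde u_1)\le(1+C\varepsilon)\mathcal E^\beta(F),\qquad\|u_1-\tilde u_1\|^2=o(\mathcal E^\beta(F)/\omega).
$$
Hence $\sqrt{G_N}\le(1+C\varepsilon)\sqrt G+o(\omega^{-1/2})$.

Conversely, given $g$, the function $F$ of Proposition 10 satisfies
$$
\mathcal E^\beta(F)\le(1+C\varepsilon)\mathcal A^\beta(g),\qquad\operatorname{Var}_\pi(u_1-g)=o(\mathcal A^\beta(g)/\omega).
$$
Hence $\sqrt G\le(1+C\varepsilon)\sqrt{G_N}+o(\omega^{-1/2})$. Since $\varepsilon$ is arbitrary,
$$
\omega\,|G_N-G|\to0\quad\text{uniformly in }f. \tag{F.1}
$$
By (2.2), the case $\beta=0$ is (3.3).

Let $\sigma_N$ be the spectral measure of $N(\mathrm{Id}-P)/\omega$ for the vector $S_f/\sqrt N$. Let $\sigma$ be that of $\mathcal A/\omega$ for $f$. Both are probability measures on $[0,\infty)$. By (F.1), their integrals of $(x+\beta)^{-1}$ differ by $o(1)$ for every $\beta>0$. These functions span a dense subspace of $C_0[0,\infty)$, so the same holds for $e^{-tx}$.

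Put $M=N/\omega$. Then $\mathrm{corr}_N(\lfloor tM\rfloor)=\int(1-x/M)^{\lfloor tM\rfloor}d\sigma_N$, and the integrand differs from $e^{-tx}$ by $o(1)$ uniformly on $[0,M]$. On the rest of the spectrum it is bounded by one in absolute value. Finally, by Markov's inequality and (A.2) with $H=\sum_if(y_i)$,
$$
\sigma_N\big((M,\infty)\big)\le\frac{\mathcal E(S_f)}N\le\frac2N\int f(z)^2\,dm\le\frac CN .
$$
This proves (3.4). ∎

*Proof of Theorem 3.* Condition on $x_j$ and on $z=x_j+h\xi$. Then $a_j\ge C^{-1}h^{-d}\varphi(\xi)$, while $\sum_{i\le N,\,i\ne j}a_i$ has mean at most $N^2$. The teleport probability is thus at most
$$
\int\varphi(\xi)\min\big\{1,\,CN^2h^d/\varphi(\xi)\big\}\,d\xi,
$$
which tends to zero by dominated convergence.

Next, add the difference $\mathcal E-\mathcal E_0$ to (A.1). This gives
$$
\mathcal E(F)\ge\frac12\mathbb E\big[\bar k(y_1,y_2)\,\Theta\,(F_1-F_2)^2\big],\qquad\Theta=1+\frac{a_1a_2\,(a_1\wedge a_2)}{\bar k(y_1,y_2)\,W\,(W-a_1\wedge a_2)}.
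$$
Fix $L$, and condition on $y_1,y_2$ with $|y_1-y_2|\le Lh$. The numbers $k(y_1,y_2)$ and $k(y_2,y_1)$ are then of order $h^{-d}$, and their ratio tends to one. The other terms of $W$ have total conditional mean at most $CN^2=o(h^{-d})$. Hence $\Theta\to2$ in probability. Since $\Theta\ge1$, we get $\mathbb E[\Theta^{-1}\mid y_1,y_2]\to\frac12$ uniformly over such pairs.

The conditional mean of $F_1-F_2$ is $u_1(y_2)-u_1(y_1)$. By Cauchy–Schwarz,
$$
\mathbb E\big[\Theta(F_1-F_2)^2\mid y_1,y_2\big]\ge(2-o(1))\,(u_1(y_2)-u_1(y_1))^2 .
$$
By Lemma 7(i), the omitted pairs carry a fraction at most $C\int_{|\xi|>L}(1+|\xi|^2)\varphi$ of $\mathcal B(u_1)$. Since $L$ is arbitrary, $\mathcal E(F)\ge(2-o(1))\mathcal B(u_1)$.

Now suppose that $r(\lambda)=o(h^2)$. For $N=1$ this holds because $r(h^d)=o(h^{4d/(d+2)})$ by Lemma 4. Then $\mathcal A=(1+o(1))\frac{h^2}4\mathcal L$ as forms. The bound just proved and Lemma 7(iv) give the conclusion of Proposition 9 with $2\mathcal A$ in place of $\mathcal A$. Proposition 10 and $\mathcal E\le2\mathcal E_0$ give the matching upper bound. The proof of (F.1) with $\beta=0$ therefore yields
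$$
\tau_N(f)=\langle f,\mathcal A^{-1}f\rangle+o(h^{-2})=\big(4\langle f,\mathcal L^{-1}f\rangle+o(1)\big)h^{-2}.\qquad∎
$$
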